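# A Short Proof of Multiplier Convergence for State Constrained On/Off-Switching Control of Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Schmitt and Ulbrich on the Moreau-Yosida regularization of a scalar conservation law controlled by switching times under pointwise state constraints. As in their work, the observed state is piecewise $C^1$, with pieces and interfaces that are $C^1$ in the control. This structure, due to Pfaff and Ulbrich at nondegenerate controls, is our only input from the theory of conservation laws. Suppose that the desired state is continuous and that local solutions of the regularized problems converge to a feasible control with this structure at which Robinson's constraint qualification holds. Then the multiplier estimates are bounded in $L^1$, and all their weak\* accumulation points are Lagrange multipliers. The proof writes the derivative of the penalty, including the effect of the moving shocks, as the integral of a continuous function against the multiplier estimates. The same argument yields the necessary optimality conditions.

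## 1 Introduction

The subject of this note is the problem

$$\min_{\sigma\in\Sigma_{ad}}\ \hat J(\sigma):=\int_a^b\psi\big(y(\bar t,x;\sigma),y_d(x)\big)\,dx\quad\text{subject to}\quad y(\bar t,\cdot\,;\sigma)\le\bar y\ \text{ on }[a,b].\tag{P}$$

The control $\sigma$ lies in the open set $\Sigma\subset\mathbb R^{2n}$ of switching times $0<\sigma^1_{\rm off}<\sigma^1_{\rm on}<\dots<\sigma^n_{\rm off}<\sigma^n_{\rm on}<T$. The state is the entropy solution of

$$y_t+f(y)_x=g(t,x,y),\qquad y(0,\cdot)=u_I .$$

During the off-phases $(\sigma^i_{\rm off},\sigma^i_{\rm on})$ the equation is posed on the two half-lines, with boundary data $y(\cdot,0-)=0$ and $y(\cdot,0+)=1$ in the sense of [1]. At all other times it is posed on $\mathbb R$ in the sense of [5]. Each phase starts from the final state of the preceding one. Well-posedness is shown in [8], and we use the left-continuous representative of $y(\bar t,\cdot\,;\sigma)$. A control in $\Sigma_{ad}$ is *feasible* if it satisfies the state constraint.

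The following assumption, which collects Assumptions 1–3 of Schmitt and Ulbrich [10], is in force throughout.

**Assumption 1.** *The flux satisfies $f\in C^2$, $f(0)=f(1)=0$, $\inf f''>0$ and $(f')^{-1}\in C^{2,\alpha}_{\rm loc}$ for some $\alpha\in(0,1]$. The source $g$ is $C^1$, affine in $y$, zero for $x$ in a fixed neighborhood of $0$, nonnegative for $y\le0$ and nonpositive for $y\ge1$. The function $u_I$ takes values in $[0,1]$ and is $C^1$ between finitely many jumps. Moreover, $\psi\in C^{1,1}_{\rm loc}(\mathbb R^2)$, $y_d\in BV_{\rm loc}\cap L^\infty$ and $\bar y\in C^1(\mathbb R)$. The set $\Sigma_{ad}\subset\Sigma$ is nonempty, compact and convex, and $\sigma^n_{\rm on}<\bar t<T$ on $\Sigma_{ad}$.*

Schmitt and Ulbrich derive an optimality system for (P) [10, Theorem 2.6] and prove that the Moreau-Yosida multiplier estimates converge along a subsequence to multipliers for it [10, Theorem 3.10]. They continue this work for initial-boundary value problems in [9], [11]; our comparisons refer to the text of [10]. We prove the convergence theorem as Theorem 3.2 and obtain the necessary conditions as Corollary 3.1.

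The difficulty is that the shocks move with the control. In [10] this produces remainder terms, which are estimated separately. The multiplier estimates are then bounded by means of nested neighborhoods of the active set and transported to fixed intervals. Finally, a second weak\* limit is extracted and identified with the first. None of these steps is needed here. We observe that the remainder is itself an integral against the multiplier estimate, with a continuous integrand that vanishes at feasible controls. Left inside the integral, it affects neither the constraint qualification nor the limit.

The other ingredients are known. Lemma 3.1 is a case of the transport theorem, and the integration by parts in it already occurs in [10], before Theorem 3.9. Bounding multiplier estimates by testing with a linearized Slater point is standard. The proof in [10] follows [4] for this; our version is closest to [3, Lemmas 4.8 and 4.10], and [2] contains an abstract form. Deriving a multiplier rule by penalization is an idea we take from McShane [6].

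## 2 Optimality conditions

### 2.1 Structure of the state

**Definition 1.** Property (S) holds at $\bar\sigma\in\Sigma_{ad}$ if there are $K\ge0$, $\varepsilon>0$, an open ball $U\subset\Sigma$ around $\bar\sigma$, and $C^1$ functions

$$x_j:U\to\mathbb R,\qquad Y_j:\big(x_{j-1}(\bar\sigma)-\varepsilon,\ x_j(\bar\sigma)+\varepsilon\big)\times U\to\mathbb R,$$

such that for all $\sigma\in U$ we have $a=x_0(\sigma)<\dots<x_{K+1}(\sigma)=b$, $|x_j(\sigma)-x_j(\bar\sigma)|<\varepsilon/2$, $y(\bar t,a;\sigma)=Y_1(a,\sigma)$, and

$$y(\bar t,x;\sigma)=Y_j(x,\sigma)\quad\text{for }x_{j-1}(\sigma)<x\le x_j(\sigma),\quad j=1,\dots,K+1 .$$

To describe when (S) holds, call a backward characteristic *regular* if it ends at $t=0$ in a point where $u_I$ is $C^1$, or ends at $x=0$ inside an off-phase, or runs in the interior of a rarefaction wave issued by an on-switching or by a jump of $u_I$. The nondegeneracy condition (ND) consists of two requirements.

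1. Just before each off-switching, the state is continuous at $x=0$ with a value other than $0$ and $1$. No shock is generated at this point, and its backward characteristic is regular.
2. At time $\bar t$ no shock is generated in $[a,b]$. The shocks in $[a,b]$ are finite in number, lie in $(a,b)$, are not interaction points, and have regular minimal and maximal backward characteristics.

**Theorem 2.1** (Pfaff and Ulbrich [8, Section 5], see also [7])**.** *If $\bar\sigma\in\Sigma_{ad}$ satisfies (ND), then (S) holds at $\bar\sigma$.*

This is the form in which [10, Theorem 2.1(b)] quotes the result. The interfaces $x_j$ are the shocks and the edges of rarefaction waves, and it is implicit in the formulation that no such edge passes through $a$ or $b$.

We do not reprove Theorem 2.1. The constraint qualification, the optimality system and the multiplier estimates of [10] are all defined through $Y_j$ and $x_j$, so (S) is needed even to state its results. We therefore use (S) as our hypothesis. Section 3 of [10] works under its Assumption 5, with this representation at every admissible control and with $y_d\in C^1$.

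Suppose that (S) holds at $\bar\sigma$. For $j=1,\dots,K+1$ and $\sigma\in U$ put

$$I_j(\sigma):=[x_{j-1}(\sigma),x_j(\sigma)]\ \subset\ Q_j:=\big[x_{j-1}(\bar\sigma)-\tfrac\varepsilon2,\ x_j(\bar\sigma)+\tfrac\varepsilon2\big]\cap[a,b].$$

Writing derivatives with respect to $\sigma$ as row vectors, we define the following continuous functions on $Q_j\times U$:

$$G_j:=Y_j-\bar y,\qquad V_j:=\frac{(x_j-x)\,x_{j-1}'+(x-x_{j-1})\,x_j'}{x_j-x_{j-1}},\qquad D_j:=\partial_\sigma Y_j+(\partial_xG_j)\,V_j .$$

Thus $V_j$ is affine in $x$ and interpolates the velocities $x_{j-1}'$ and $x_j'$ of the endpoints of $I_j$. Since $G_j$ is continuous, a control $\sigma\in\Sigma_{ad}\cap U$ is feasible if and only if

$$G_j(\cdot,\sigma)\le0\ \text{ on }I_j(\sigma)\quad\text{for all }j.\tag{2.1}$$

### 2.2 Differentiability of the cost functional

If $F$ and $\partial_\sigma F$ are continuous on $Q_j\times U$, then by the Leibniz rule $\int_{I_j(\sigma)}F\,dx$ is $C^1$ in $\sigma$, with

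$$\frac{d}{d\sigma}\int_{I_j(\sigma)}F\,dx=\int_{I_j(\sigma)}\partial_\sigma F\,dx+\Big[FV_j\Big]_{x=x_{j-1}(\sigma)}^{x=x_j(\sigma)}.\tag{2.2}$$

The choice $F=\psi(Y_j,y_d)$ shows that $\hat J\in C^1(U)$ whenever $y_d$ is continuous.

### 2.3 Constraint qualification and optimality system

In [10] the state constraint is written as $\mathcal G(\sigma)\in\mathcal K$, where $\mathcal K$ is the cone of nonpositive functions in $C([0,1])^{K+1}$ and

$$\mathcal G_j(\sigma)(s):=G_j\big((1-s)x_{j-1}(\sigma)+s\,x_j(\sigma),\ \sigma\big).$$

(The positions $x_j$ are carried along there as further components, which are unconstrained and can be dropped.) Robinson's constraint qualification (CQ) at $\bar\sigma$ is

$$0\in\operatorname{int}\big(\mathcal G(\bar\sigma)+\mathcal G'(\bar\sigma)(\Sigma_{ad}-\bar\sigma)-\mathcal K\big).$$

Under the CQ, the set in parentheses contains an element whose components are negative constants. By the chain rule, $\mathcal G_j'(\bar\sigma)(s)=D_j(x,\bar\sigma)$ at $x=(1-s)x_{j-1}(\bar\sigma)+s\,x_j(\bar\sigma)$. Hence there is $\tilde\sigma\in\Sigma_{ad}$ with

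$$G_j(x,\bar\sigma)+D_j(x,\bar\sigma)(\tilde\sigma-\bar\sigma)<0\qquad\text{for all }x\in I_j(\bar\sigma)\text{ and all }j.\tag{2.3}$$

This is the only consequence of the CQ that we use.

**Definition 2.** Let $\bar\sigma$ be feasible, let (S) hold at $\bar\sigma$, and let $\hat J$ be differentiable at $\bar\sigma$. Finite nonnegative Borel measures $\mu_j$ on $I_j(\bar\sigma)$, $j=1,\dots,K+1$, are *Lagrange multipliers* at $\bar\sigma$ if

$$\sum_j\int_{I_j(\bar\sigma)}G_j(x,\bar\sigma)\,d\mu_j(x)=0,\tag{2.4}$$

$$\Big(\hat J'(\bar\sigma)+\sum_j\int_{I_j(\bar\sigma)}D_j(x,\bar\sigma)\,d\mu_j(x)\Big)(\sigma-\bar\sigma)\ge0\qquad\forall\,\sigma\in\Sigma_{ad}.\tag{2.5}$$

Together with feasibility, and with $D_j$ written out, this is the system (2.31)–(2.34) of [10].

## 3 Moreau-Yosida regularization

For $\gamma>0$ the regularized problem is

$$\min_{\sigma\in\Sigma_{ad}}\ \hat J(\sigma)+\frac1\gamma\,\Pi(\sigma),\qquad\Pi(\sigma):=\frac12\int_a^b\big(y(\bar t,x;\sigma)-\bar y(x)\big)_+^2\,dx.\tag{P$_\gamma$}$$

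**Lemma 3.1.** *Let (S) hold at $\bar\sigma$. Then $\Pi\in C^1(U)$ and*

$$\Pi'(\sigma)=\sum_j\int_{I_j(\sigma)}H_j\,(G_j)_+\,dx,\qquad H_j:=D_j+\tfrac12(G_j)_+\,\partial_xV_j .$$

*The function $H_j$ is continuous on $Q_j\times U$. If $\bar\sigma$ is feasible, then $H_j(\cdot,\bar\sigma)=D_j(\cdot,\bar\sigma)$ on $I_j(\bar\sigma)$.*

*Proof.* Apply (2.2) to the $C^1$ function $F=\frac12(G_j)_+^2$, and write the boundary term as $\int_{I_j(\sigma)}\partial_x(FV_j)\,dx$. The resulting integrand is

$$\partial_\sigma F+\partial_x(FV_j)=(G_j)_+\Big(\partial_\sigma Y_j+(\partial_xG_j)V_j+\tfrac12(G_j)_+\,\partial_xV_j\Big)=(G_j)_+H_j .$$

Continuity of $H_j$ is clear, and the last claim follows from (2.1). $\square$

The convergence of global solutions [10, Theorem 3.4] is now the usual penalty argument. We include it for completeness and do not use it later.

**Theorem 3.1.** *Let $y_d$ be continuous, let (S) hold at every point of $\Sigma_{ad}$, and let a feasible control exist. Then every (P$_\gamma$) has a global solution. If $\sigma_k$ solves (P$_{\gamma_k}$) globally and $\gamma_k\to0$, then $(\sigma_k)$ has accumulation points, and each of them solves (P) globally.*

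*Proof.* The functions $\hat J$ and $\Pi$ are continuous on the compact set $\Sigma_{ad}$, which gives both existence claims. By (2.1), $\Pi$ vanishes exactly at the feasible controls. For every feasible $\sigma$ we have $\hat J(\sigma_k)+\Pi(\sigma_k)/\gamma_k\le\hat J(\sigma)$. Hence an accumulation point $\sigma^*$ satisfies $\Pi(\sigma^*)=0$ and $\hat J(\sigma^*)\le\hat J(\sigma)$. $\square$

Given $\sigma_k\in U$ and $\gamma_k>0$, the *multiplier estimates* are

$$\lambda_j^k(x):=\frac{\big(G_j(x,\sigma_k)\big)_+}{\gamma_k}\ \text{ for }x\in I_j(\sigma_k),\qquad\lambda_j^k(x):=0\ \text{ elsewhere in }[a,b].$$

When $\sigma_k\to\bar\sigma$, we discard the finitely many terms outside $U$. Lemma 3.1 says that

$$\frac1{\gamma_k}\Pi'(\sigma_k)=\sum_j\int_{Q_j}H_j(x,\sigma_k)\,\lambda_j^k(x)\,dx.\tag{3.1}$$

**Lemma 3.2.** *Let $\bar\sigma$ be feasible, let (S) and the CQ hold at $\bar\sigma$, and let $\hat J$ be differentiable at $\bar\sigma$. Suppose that $\gamma_k>0$, $\sigma_k\to\bar\sigma$, and*

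$$\liminf_{k\to\infty}\Big(\hat J'(\bar\sigma)+\frac1{\gamma_k}\Pi'(\sigma_k)\Big)(\sigma-\sigma_k)\ge0\qquad\forall\,\sigma\in\Sigma_{ad}.\tag{3.2}$$

*Then the $\lambda_j^k$ are bounded in $L^1(a,b)$. Along a subsequence they converge weak\* in $\mathcal M([a,b])=C([a,b])^*$ for all $j$, and the limits along any such subsequence are Lagrange multipliers at $\bar\sigma$.*

*Proof. The bound.* By (2.3) and Lemma 3.1, the continuous function

$$(x,\sigma)\mapsto G_j(x,\sigma)+H_j(x,\sigma)(\tilde\sigma-\sigma)$$

is negative on the compact set $I_j(\bar\sigma)\times\{\bar\sigma\}$. Hence there is $c>0$ such that it is at most $-c$ on $I_j(\sigma_k)\times\{\sigma_k\}$ for all $j$ and all large $k$. Where $\lambda_j^k(x)\neq0$ we have $G_j(x,\sigma_k)>0$, and therefore $H_j(x,\sigma_k)(\tilde\sigma-\sigma_k)\le-c$. Inserting this into (3.1) and taking $\sigma=\tilde\sigma$ in (3.2) gives

$$c\,\limsup_{k\to\infty}\sum_j\|\lambda_j^k\|_{L^1}\le\hat J'(\bar\sigma)(\tilde\sigma-\bar\sigma).$$

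*The limit.* Since $C([a,b])$ is separable, the Banach-Alaoglu theorem provides a subsequence along which $\lambda_j^k\,dx$ converges weak\* to a measure $\mu_j\ge0$ for all $j$. Fix any such subsequence. The measure $\mu_j$ is supported in $I_j(\bar\sigma)$, because the endpoints of $I_j(\sigma_k)$ converge to those of $I_j(\bar\sigma)$.

If $\Phi$ is continuous on $Q_j\times U$, then $\Phi(\cdot,\sigma_k)\to\Phi(\cdot,\bar\sigma)$ uniformly on $Q_j$. With the $L^1$ bound this yields

$$\int_{Q_j}\Phi(x,\sigma_k)\,\lambda_j^k(x)\,dx\ \longrightarrow\ \int_{I_j(\bar\sigma)}\Phi(x,\bar\sigma)\,d\mu_j(x).\tag{3.3}$$

First let $\Phi$ run through the components of $H_j$. Since $H_j(\cdot,\bar\sigma)=D_j(\cdot,\bar\sigma)$ on $I_j(\bar\sigma)$, (3.1) and (3.2) give (2.5). Next take $\Phi=G_j$. The left side of (3.3) is then nonnegative by the definition of $\lambda_j^k$, and the right side is nonpositive by (2.1). So the right side is zero, which gives (2.4). $\square$

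**Theorem 3.2** (Convergence of the multiplier estimates)**.** *Let $y_d$ be continuous and $\gamma_k>0$. Let $\sigma_k$ be local solutions of (P$_{\gamma_k}$) that converge to a feasible control $\bar\sigma$ at which (S) and Robinson's CQ hold. Then the estimates $\lambda_j^k$, $j=1,\dots,K+1$, are bounded in $L^1(a,b)$, and along a subsequence they converge weak\* in $\mathcal M([a,b])$. The limits $\mu_j$ along any such subsequence are nonnegative, are supported in $I_j(\bar\sigma)$, and satisfy (2.4) and (2.5).*

*Proof.* Both $\hat J$ and $\Pi$ are $C^1$ on $U$, and $\Sigma_{ad}$ is convex. Local optimality therefore gives

$$\Big(\hat J'(\sigma_k)+\frac1{\gamma_k}\Pi'(\sigma_k)\Big)(\sigma-\sigma_k)\ge0\qquad\forall\,\sigma\in\Sigma_{ad}.$$

Since $\hat J'(\sigma_k)\to\hat J'(\bar\sigma)$, (3.2) holds and Lemma 3.2 applies. $\square$

**Remark 3.1.** Theorem 3.2 contains [10, Lemma 3.2 and Theorem 3.10], where $\bar\sigma$ is a solution of (P) and hence feasible. The estimates of [10] are $-\lambda_j^k$. Their limits are the nonpositive measures $-\mu_j$, which enter the optimality system with the sign reversed. Our proof uses only the stationarity of $\sigma_k$, and it does not use the optimality of $\bar\sigma$.

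**Remark 3.2.** For the remainder terms and for complementarity, [10] uses the inequality $\hat J(\sigma_k)+\Pi(\sigma_k)/\gamma_k\le\hat J(\bar\sigma)$. This is clear for global solutions, but it does not follow from local optimality alone. For example, the local minimizers of $s^4(2+\sin(1/s))$ accumulate at the strict global minimizer $0$. The proof above does not need the inequality. Its intended consequence, $\Pi(\sigma_k)/\gamma_k\to0$, follows under the hypotheses of Theorem 3.2 from (3.3) with $\Phi=G_j$.

Lemma 3.2 also gives the necessary conditions [10, Theorem 2.6], without an abstract multiplier theorem. Here $y_d$ may be discontinuous. Differentiability of $\hat J$ at $\bar\sigma$ is presupposed by (2.5), and [10] takes it from [7].

**Corollary 3.1** (Necessary optimality conditions)**.** *Let $\bar\sigma$ be a local solution of (P) at which (S) and Robinson's CQ hold and $\hat J$ is differentiable. Then Lagrange multipliers exist at $\bar\sigma$.*

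*Proof.* Fix $k\ge1$ and put

$$\phi_k(\sigma):=\hat J'(\bar\sigma)(\sigma-\bar\sigma)+\tfrac1k|\sigma-\bar\sigma| .$$

For feasible $\sigma$ near $\bar\sigma$ we have $0\le\hat J(\sigma)-\hat J(\bar\sigma)=\hat J'(\bar\sigma)(\sigma-\bar\sigma)+o(|\sigma-\bar\sigma|)$. So there is a closed ball $B\subset U$ centered at $\bar\sigma$, with radius in $(0,1/k)$, such that $\phi_k>0$ at all feasible points of $\partial B$.

By (2.1), $\Pi$ is then positive on the compact set $\Sigma_{ad}\cap\partial B\cap\{\phi_k\le0\}$. Hence we can choose $\gamma_k>0$ so that $\phi_k+\Pi/\gamma_k>0$ on $\Sigma_{ad}\cap\partial B$. This function vanishes at $\bar\sigma$, so its minimum over $\Sigma_{ad}\cap B$ is attained at a point $\sigma_k$ in the interior of $B$.

For $\sigma\in\Sigma_{ad}$, compare $\sigma_k$ with $\sigma_k+\tau(\sigma-\sigma_k)$, use the triangle inequality, and let $\tau\downarrow0$. This gives

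$$\Big(\hat J'(\bar\sigma)+\frac1{\gamma_k}\Pi'(\sigma_k)\Big)(\sigma-\sigma_k)\ge-\tfrac1k|\sigma-\sigma_k| .$$

Thus $\sigma_k\to\bar\sigma$ and (3.2) holds, and Lemma 3.2 provides the multipliers. $\square$
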